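\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tp}{^{\mathrm{T}}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[A convolution theorem for AR(1) processes]
{A convolution theorem and a sharp efficiency bound for AR(1) processes with roots close to unity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a convolution theorem for studentized estimators of an autoregressive parameter with $n(\rho_n-1)\to\gamma$, in the model whose only restriction is that the innovations have conditional median zero. Every regular $t$-ratio with a non-randomized standard error and a limit law of finite variance is asymptotically a predictably weighted sum of signs plus noise. The same weights determine the standard error. It follows that weighted medians of the ratios $y_i/y_{i-1}$ form a complete class for normal inference, and that the standard error of the least absolute deviation estimator is unattainable. The largest attainable mean precision solves a semilinear parabolic equation, and an explicit estimator attains it. The convolution theorem extends to mean and quantile regressions on nearly integrated variables.
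\end{abstract}

\maketitle

\section{Introduction}

\noindent Let the observations follow the AR(1) process
\begin{align}\label{model}
y_i=\rho y_{i-1}+\epsilon_i,\quad 1\le i\le n,
\end{align}
where $\rho=\rho_n$ satisfies $n(\rho_n-1)\to\gamma$. The least squares theory for this range goes back to Chan and Wei (1987) and Phillips (1987). The least absolute deviation (LAD) estimator was treated by Herce (1996) at the unit root and by Ma, Sang and Yang (2023) near it. With $f$ the innovation density, the latter authors showed that the $t$-ratio
\begin{align}\label{ladt}
2f(0)\Big(\sum_{i=1}^n y_{i-1}^2\Big)^{1/2}(\hat\rho_{\rm LAD}-\rho_n)
\end{align}
has a nonstandard limit depending on $\gamma$. The limit becomes standard normal when $|\gamma|\to\infty$ or when the initial value dominates the sample. Since $\gamma$ cannot be estimated consistently, two questions remain. Which estimators have a $t$-ratio whose limit is free of nuisance parameters? How small can their standard errors be?

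In classical problems the convolution theorem of H\'ajek (1970) answers such questions. For the resulting bounds under conditional moment and median restrictions, see Chamberlain (1987) and Newey and Powell (1990). Jeganathan (1982) extended the theorem to mixed normal experiments. Recent versions cover adaptive experiments with stable information (Shen {\it et al.}, 2026) and time series moment models with a Gaussian limit (arXiv:2612.30007). None of these applies near a unit root, where the limit experiment is quadratic but not mixed normal (Jeganathan, 1995). The optimality results known there are of other kinds. Gushchin (1995) and Ploberger and Phillips (2012) give optimality properties of maximum likelihood in parametric models, and Jansson (2008) gives power envelopes for unit root tests with independent and identically distributed (i.i.d.) errors.

Many valid procedures are available. One can invert tests with nonstandard critical values (Mikusheva, 2007; Andrews {\it et al.}, 2026), or use the sign methods of Campbell and Dufour (1995) and So and Shin (1999). The IVX method (Kostakis {\it et al.}, 2015; Lee, 2016) and the estimating equations of Ying {\it et al.} (2023) give normal limits at a rate slower than $n$. Phillips {\it et al.} (2004) compared the members of one class of instrumental variable estimators. We know of no result which describes all estimators with a pivotal $t$-ratio near unity, or which gives an attainable bound for them.

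This article provides both, in the model natural for LAD estimation, where the innovations are only required to have conditional median zero. The limit theory of (\ref{ladt}) involves two Brownian motions, one generated by the signs of the innovations and one by the innovations themselves. The median restriction fixes the drift of the first and leaves the drift of the second free. We show that this freedom forces every regular $t$-ratio with a non-randomized standard error to have an instrumental variable form. Efficiency then becomes a control problem, which we solve. At the unit root the best mean precision is about $94\%$ of the nominal precision of LAD. The ratio tends to one in the regimes where Ma {\it et al.} (2023) found normality.

Section \ref{s2} states the results, Section \ref{s3} evaluates the bound at the unit root, and Section \ref{s4} concludes. The theorems are proved in Section \ref{s5} and the supporting lemmas in the Appendix.

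We write $\to_d$, $\to_p$ and $=_d$ for convergence in law, convergence in probability and equality in law. The normal law is $\mathscr N(\mu,\sigma^2)$, the standard normal distribution function is $\Phi$, and $\widehat G$ is the characteristic function of a law $G$. We put $\sign(0)=1$ and $\|g\|^2=\int_0^1|g(t)|^2\dd t$. Finally, $[x]$ is the integer part of $x$ and $\mathbb I_A$ is the indicator of $A$.

\section{Main results}\label{s2}

Let $\mathcal F_{n,i}=\sigma(y_0,\dots,y_i)$. The model $\mathcal M_n(\rho)$ consists of all laws of $(y_0,\dots,y_n)$ such that
\[
\E\big(\sign(y_i-\rho y_{i-1})\,|\,\mathcal F_{n,i-1}\big)=0,\quad 1\le i\le n.
\]
We measure efficiency at the laws $P_n\in\mathcal M_n(\rho_n)$ given by (\ref{model}) under the following assumptions:
\begin{itemize}
\item[(i).] the $\epsilon_i$ are i.i.d. with mean zero, variance one, median zero, and a density $f$ which is continuous and positive at $0$;
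\item[(ii).] $n(\rho_n-1)\to\gamma\in\R$, and $y_0$ is nonrandom with $y_0/\sqrt n\to x\in\R$.
\end{itemize}
Put $\kappa=2f(0)$. Choose $\zeta_i=\zeta(\epsilon_i)\in\R^m$ so that $\xi_i=(\sign(\epsilon_i),\zeta_i)$ has mean zero and identity covariance, and $\epsilon_i$ is a linear function of $\xi_i$. The smallest choice is $\zeta_i=(\epsilon_i-\delta\sign(\epsilon_i))/\sqrt{1-\delta^2}$ with $\delta=\E|\epsilon_1|<1$. Any finite number of further square integrable functions of $\epsilon_i$ may be included in the span. Let
\[
\bW_n(t)=\frac1{\sqrt n}\sum_{i=1}^{[nt]}\xi_i,\qquad X_n(t)=\frac{y_{[nt]}}{\sqrt n}.
\]
By Donsker's theorem and continuous mapping, $(\bW_n,X_n)\to_d(\bW,X)$ under $P_n$. Here $\bW=(W,V)$ is a standard Brownian motion in $\R\times\R^m$ and
\begin{align}\label{ou}
\mathrm dX_t=\gamma X_t\dd t+\mathrm dB_t,\quad X_0=x,
\end{align}
where the standard Brownian motion $B$ is a linear function of $\bW$. Predictability of a process on $[0,1]$ refers to the completed filtration $(\G_t)$ of $\bW$.

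\subsection{The convolution theorem}

For $h\in\R$, let $\mathcal S(h)$ be the set of sequences $Q_n\in\mathcal M_n(\rho_n+h/n)$ which are contiguous to $P_n$. An estimator $\hat\rho_n$ with a standard error $\hat s_n>0$ is called {\it regular with limit $G$} if
\[
\frac{\hat\rho_n-(\rho_n+h/n)}{\hat s_n}\to_d G\quad\text{under $Q_n$, for every $h$ and every $(Q_n)\in\mathcal S(h)$}.
\]
This is H\'ajek's definition, applied to the $t$-ratio. Define the $t$-ratio at $\rho_n$ and the {\it precision} by
\[
T_n=\frac{\hat\rho_n-\rho_n}{\hat s_n},\qquad D_n=\frac1{n\hat s_n}.
\]
A {\it limit point} is a weak limit $(\bW,T,D)$ of $(\bW_n,T_n,D_n)$ under $P_n$ along a subsequence. We call it {\it non-randomized} if $D$ is a measurable function of $\bW$.

\begin{theorem}[Convolution theorem]\label{t1}
Let $(\hat\rho_n,\hat s_n)$ be regular with a limit $G$ of finite variance. Then $(T_n,D_n)$ is tight under $P_n$. For every non-randomized limit point there are a predictable process $w$, a constant $a\ge0$ and a law $M$ such that
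\begin{align}\label{c1}
G=\mathscr N(0,a)*M,\qquad \|w\|^2\le a,\qquad D=\kappa\int_0^1w_tX_t\dd t\quad\text{a.s.},
\end{align}
and
\begin{align}\label{c2}
(\bW,T)=_d\Big(\bW,\ \int_0^1w_t\dd W_t+\sqrt{a-\|w\|^2}\,\eta_1+\eta_2\Big).
\end{align}
Here $\eta_1\sim\mathscr N(0,1)$, $\eta_2\sim M$ and $\bW$ are independent. In particular, $\|w\|\le1$ a.s. when $G=\mathscr N(0,1)$.
\end{theorem}

For the LAD statistic (\ref{ladt}) the limiting precision is $D=\kappa\|X\|$. The next theorem compares all regular pairs with it, whether randomized or not.

\begin{theorem}[The LAD standard error]\label{t2}
{\rm(1)} Let $\hat s_n(\sum_{i=1}^ny_{i-1}^2)^{1/2}\to_pc\in(0,\infty)$ under $P_n$. Then there is no estimator $\hat\rho_n$ for which $(\hat\rho_n,\hat s_n)$ is regular with a limit of finite variance.

{\rm(2)} There is a constant $c_0=c_0(\gamma,x,f)<1$ such that every limit point of every regular pair with limit $\mathscr N(0,1)$ satisfies
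\[
D\le\kappa\|X\|\ \text{ a.s.}\qquad\text{and}\qquad \E D\le c_0\,\kappa\,\E\|X\|.
\]
\end{theorem}

\begin{remark}\label{r1}
A proof of normality by the martingale central limit theorem yields regularity. Suppose that under $P_n$, for each $h$, the $t$-ratio at $\rho=\rho_n+h/n$ equals $\sum_iw_{n,i}\sign(y_i-\rho y_{i-1})+o_p(1)$. Suppose also that the weights are predictable, with $\sum_iw_{n,i}^2\to_p1$ and $\max_i|w_{n,i}|\to_p0$. Contiguity carries these statements to every $(Q_n)\in\mathcal S(h)$, under which the signs are fair. Hence the pair is regular.
\end{remark}

\begin{remark}
The non-randomization condition places no restriction on $\hat\rho_n$. It holds whenever the limit of the standard error comes from continuous mapping or from convergence to stochastic integrals. It also holds when $n\hat s_n\to_p\infty$. It cannot be omitted from (\ref{c1}), because one may choose between two sets of weights according to the sign of $y_1-y_0$.
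\end{remark}

\begin{remark}
By Theorem \ref{t2}(1), no bias correction or other change of the estimator in (\ref{ladt}) makes it regular with a normal limit, whatever the variance of that limit. The normalization itself has to change.
\end{remark}

\subsection{The efficiency bound and its attainment}

We first construct estimators with the form found in Theorem \ref{t1}. Let $a_{n,i}\ge0$ be $\mathcal F_{n,i-1}$-measurable {\it targets}. Start from $r_0=1$. For $1\le i\le n$, let $q_i$ be the point nearest to $a_{n,i}^2/n$ in the interval
\begin{align}\label{budget}
\Big[\big(r_{i-1}-(n-i)n^{-1/2}\big)^+,\ \min\{r_{i-1},n^{-1/2}\}\Big],
\end{align}
and put $r_i=r_{i-1}-q_i$ and $w_{n,i}=\sign(y_{i-1})\sqrt{q_i}$. The function
\[
S_n(\rho)=\sum_{i=1}^nw_{n,i}\sign(y_i-\rho y_{i-1})
\]
is nonincreasing. With $\tilde\rho(c)=\sup\{\rho:S_n(\rho)\ge c\}$, define
\begin{align}\label{wm}
\tilde\rho_n=\tilde\rho(0),\qquad \tilde s_n=\tfrac12\big(\tilde\rho(-1)-\tilde\rho(1)\big).
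\end{align}
Both are set to one if one of the three values of $\tilde\rho(\cdot)$ is infinite or if $\tilde s_n=0$. Apart from terms with $y_{i-1}=0$, the estimator $\tilde\rho_n$ is a median of the ratios $y_i/y_{i-1}$ with weights $|w_{n,i}|$. The LAD estimator is such a median with weights $|y_{i-1}|$.

\begin{theorem}[Weighted medians]\label{t3}
{\rm(1)} For any targets, as $n\to\infty$,
\[
\sup_{\rho\in\R}\ \sup_{Q\in\mathcal M_n(\rho)}\ \sup_{z\in\R}\big|Q(S_n(\rho)\le z)-\Phi(z)\big|\to0.
\]

{\rm(2)} Let $w$ be predictable with $\|w\|\le1$ and $\int_0^1|w_tX_t|\dd t>0$ a.s. There are targets for which the function $s\mapsto a_{n,[ns]+1}$ converges in law under $P_n$ to $|w|$, jointly with $\bW_n$, in $L^2[0,t]$ for each $t<1$. For any such targets, the pair (\ref{wm}) is regular with limit $\mathscr N(0,1)$ and
\[
\Big(\bW_n,\frac1{n\tilde s_n}\Big)\to_d\Big(\bW,\ \kappa\int_0^1|w_tX_t|\dd t\Big).
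\]
\end{theorem}

Theorems \ref{t1} and \ref{t3} together give a complete class. Take any regular pair with limit $\mathscr N(0,1)$ and a non-randomized limit point with $D>0$ a.s. Then some weighted median has limiting precision at least $D$ with probability one. Thus weighted medians suffice for every criterion that is monotone in the length of the confidence interval.

We now maximize the mean precision. Let $\E_{t,z}$ refer to the diffusion (\ref{ou}) started from $z$ at time $t<1$, and put
\[
\underline U(t,z)=\frac1{\sqrt{1-t}}\,\E_{t,z}\int_t^1|X_s|\dd s,\qquad
\overline U(t,z)=\Big(\E_{t,z}\int_t^1X_s^2\dd s\Big)^{1/2}.
\]

\begin{theorem}[Sharp efficiency bound]\label{t4}
The equation
\begin{align}\label{pde}
\partial_tU+\gamma z\,\partial_zU+\frac12\partial_z^2U+\frac{z^2}{2U}=0,\quad 0\le t<1,\ z\in\R,
\end{align}
has a unique classical solution with $\underline U\le U\le\overline U$. Define
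\begin{align}\label{wstar}
w_t^*(X)=\frac{X_t}{U(t,X_t)}\exp\Big(-\frac12\int_0^t\frac{X_s^2}{U^2(s,X_s)}\dd s\Big).
\end{align}

{\rm(1)} Every non-randomized limit point of a regular pair with limit $\mathscr N(0,1)$ satisfies
\[
\E D\le 2f(0)\,U(0,x).
\]
Equality holds if and only if $w=w^*$ in Theorem \ref{t1}, and then $T=\int_0^1w_t^*\dd W_t$.

{\rm(2)} The pair (\ref{wm}) with targets $a_{n,i}=|w^*_{(i-1)/n}(X_n)|$ attains the bound.

{\rm(3)} The ratio $U(0,x)/\E\|X\|$ is less than one for all $\gamma$ and $x$. It tends to one as $|x|\to\infty$ with $\gamma$ fixed, and as $|\gamma|\to\infty$ with $x=0$.
\end{theorem}

\begin{remark}
The optimal targets are tuned to a value of $\gamma$. If another value is used, Theorem \ref{t3}(2) still applies, so regularity and the rate $n$ are kept. By Theorem \ref{t3}(1), the interval $\{\rho:|S_n(\rho)|\le\Phi^{-1}(1-\alpha/2)\}$ has asymptotic coverage $1-\alpha$ uniformly over all roots, initial values and innovations of conditional median zero. It requires no moments and no estimate of $f(0)$.
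\end{remark}

\begin{remark}
The ingredients of the construction (\ref{wm}) are known. Spending a fixed variance budget through predictable weights appears in Hadad {\it et al.} (2021) and Ying {\it et al.} (2023). Reading a standard error from a distribution-free interval goes back to Lehmann (1963). The new points are that nothing outside this class does better and that (\ref{wstar}) is its best member.
\end{remark}

\subsection{Regressions on nearly integrated variables}\label{s23}

The convolution theorem holds more generally. Suppose that we observe $y_0$ and $(z_i,y_i)\in\R\times\R^d$, and let $\mathcal F_{n,i}$ be generated by the observations up to time $i$. Under $P_n$ let
\begin{align}\label{reg}
z_i=\theta_n\tp y_{i-1}+u_i,\qquad y_i=A_ny_{i-1}+\epsilon_i,
\end{align}
where $n(A_n-I_d)\to\Gamma$, and $y_0$ is nonrandom with $y_0/\sqrt n\to x$. The response may be a separate variable. It may also be the first coordinate of $y_i$, in which case the first equation in (\ref{reg}) is the first row of the second. Given a function $\psi$, assume:
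\begin{itemize}
\item[(iii).] the $(u_i,\epsilon_i)$ are i.i.d., $(\psi(u_1),\epsilon_1)$ has mean zero and a finite nonsingular covariance matrix, and $\E\psi^2(u_1)=1$;
\item[(iv).] as $s\to0$, $\E(\psi(u_1+s)-\psi(u_1))^2\to0$ and $\E\psi(u_1+s)=\kappa s+o(s)$, where $\kappa>0$.
\end{itemize}
This covers predictive mean and quantile regressions. Let $\mathcal M_n(\theta)$ consist of the laws under which $\psi(z_i-\theta\tp y_{i-1})$ has conditional mean zero and conditional variance at most $2$, given $\mathcal F_{n,i-1}$. Define $\mathcal S(h)$ for $h\in\R^d$ as before. Choose $\xi_i=(\psi(u_i),\zeta_i)$ as before, with $\zeta_i$ a function of $(u_i,\epsilon_i)$. Then $\epsilon_i=\delta\psi(u_i)+\Sigma\zeta_i$, where $\Sigma$ has rank $d$ by (iii), and
\[
\mathrm dX_t=\Gamma X_t\dd t+\delta\dd W_t+\Sigma\dd V_t,\quad X_0=x.
\]
Call $(T_n,D_n)\in\R\times\R^d$ regular with limit $G$ if $T_n-h\tp D_n\to_dG$ along every sequence in every $\mathcal S(h)$. Each coordinate of a studentized estimator of $\theta$ has this form.

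\begin{theorem}\label{t5}
Under {\rm(iii)} and {\rm(iv)}, the conclusions of Theorem \ref{t1} hold for every regular $(T_n,D_n)$ with a limit of finite variance. If $d\ge2$ and $D_n=(1/(n\hat s_n),0,\dots,0)$, as for the $t$-ratio of a single coefficient, then $n\hat s_n\to_p\infty$ under $P_n$. This last statement does not require non-randomization.
\end{theorem}

\section{Numerical illustration}\label{s3}

Let $\gamma=0$. The proof of Theorem \ref{t4} identifies $U$ as a value function, so Brownian scaling gives $U(t,z)=(1-t)g(z/\sqrt{1-t})$. The function $g$ is even and satisfies
\[
g''+zg'-2g+\frac{z^2}{g}=0,\qquad |z|\le g(z)\le\sqrt{z^2+1/2}.
\]
For $x=0$ the bound is $\kappa g(0)$. From $\E\exp(-s^2\|X\|^2/2)=(\cosh s)^{-1/2}$ we also get
\[
\E\|X\|=\sqrt{2/\pi}\int_0^\infty\big(1-(\cosh s)^{-1/2}\big)s^{-2}\dd s.
\]
Table 1 compares four procedures. Its last two rows come from numerical integration and are not used in any proof.

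\begin{table}[ht]
\caption{Mean limiting precision for $\gamma=0$ and $x=0$.}
\centering
\begin{tabular}{lccc}
\toprule
Weights & Regular & $\E D/\kappa$ & Ratio to LAD\\
\midrule
$\sign(X_t)$ (plain median of ratios) & yes & $\frac23\sqrt{2/\pi}\approx0.532$ & $0.85$\\
$\sqrt{2t}\,\sign(X_t)$ & yes & $1/\sqrt\pi\approx0.564$ & $0.91$\\
$w_t^*$ (optimal) & yes & $g(0)\approx0.586$ & $0.94$\\
$X_t/\|X\|$ (LAD, not predictable) & no & $\E\|X\|\approx0.623$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding remarks}\label{s4}

The conditional median model has an efficiency theory near unity with the same three parts as the classical one: a representation of regular procedures, a bound, and an estimator which attains it. Predictable weights take the place of the influence function. The LAD weights fail to be predictable because they involve the total information $\|X\|^2$. The loss disappears when this quantity is nearly known in advance, which explains the normal limits of Ma {\it et al.} (2023).

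Two limits of scope should be kept in mind. First, regularity refers to all contiguous laws satisfying the moment restriction. We make no claim about procedures that are valid only for i.i.d. innovations. Least squares in (\ref{model}) under a conditional mean restriction is also not covered, because (iii) fails there. Second, for randomized standard errors we prove the strict gap of Theorem \ref{t2}(2) but do not determine the best constant $c_0$.

\section{Proof of main results}\label{s5}

We begin with the idea. In the limit, the model allows $V$ to have any predictable drift. Regularity then makes the conditional expectations of the $t$-ratio stochastic integrals with respect to the sign process alone. The same drift can be used to hold $X$ near zero from any time $t$ onwards, after which the data carry no information about $h$. Conditional expectations under different values of $h$ can therefore be computed under one sequence of measures. Comparing their drifts identifies both $T$ and $D$.

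\subsection{The convolution theorem}

We work in the setting of Section \ref{s23}. It contains (i) and (ii) as the case $d=1$, $z_i=y_i$, $\psi=\sign$. Let $P$ denote the law in the limit. A {\it drift} is a predictable $\R^m$-valued process $\nu$ with $|\nu_t|\le C(1+\sup_{s\le t}|\bW_s|)$ for some constant $C$. Put
\[
Z^{h,\nu}=\exp\Big(\kappa\int_0^1h\tp X_t\dd W_t+\int_0^1\nu_t\tp\dd V_t-\frac{\kappa^2}2\|h\tp X\|^2-\frac12\|\nu\|^2\Big).
\]
The integrands have linear growth in $\bW$, so $\E Z^{h,\nu}=1$ (Karatzas and Shreve, 1991, Corollary 3.5.16). Let $Q^{h,\nu}$ have density $Z^{h,\nu}$ with respect to $P$, and write $\E^{h,\nu}$ for its expectation. These measures are all equivalent. Under $Q^{h,\nu}$, the processes
\[
W_t^h=W_t-\kappa\int_0^th\tp X_s\dd s\quad\text{and}\quad V_t-\int_0^t\nu_s\dd s
\]
form a standard Brownian motion. The next three lemmas are proved in the Appendix.

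\begin{lemma}\label{l1}
If $(T_n,D_n)$ is regular with limit $G$, it is tight under $P_n$. Every limit point satisfies
\begin{align}\label{inv}
T-h\tp D\sim G\ \text{ under }Q^{h,\nu},\quad\text{for all $h\in\R^d$ and all drifts $\nu$}.
\end{align}
\end{lemma}

Call a real or complex $\G_1$-measurable variable $R$ {\it $h$-invariant} if $\sup_\nu\E^{h,\nu}|R|^2<\infty$ and $\E^{h,\nu}R$ does not depend on $\nu$.

\begin{lemma}\label{l2}
If $R$ is $h$-invariant, there is a predictable process $H$ such that, for all drifts $\nu$,
\[
\E^{h,\nu}(R\,|\,\G_t)=m_t:=\E^{h,0}R+\int_0^tH_s\dd W_s^h.
\]
\end{lemma}

Lemma \ref{l2} is a version of the description of attainable claims in incomplete markets (Jacka, 1992). Bonhomme {\it et al.} (2026) prove a discrete analogue for panel models with feedback. The following lemma is the step which links different values of $h$.

\begin{lemma}\label{l3}
Fix $t\in[0,1]$. Let $\nu_s^k=-k\Sigma\tp(\Sigma\Sigma\tp)^{-1}X_s\mathbb I_{\{s>t\}}$ and $Q_k=Q^{0,\nu^k}$, so that $Q_k=P$ on $\G_t$. Then, as $k\to\infty$,
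\begin{itemize}
\item[(1).] $Q_k\big(\int_t^1|X_s|^2\dd s>\varepsilon\big)\to0$ for every $\varepsilon>0$;
\item[(2).] for every $h$ and every $h$-invariant $R$, we have $\E_{Q_k}(|R|\,|\,\G_t)<\infty$ a.s. for large $k$, and $\E_{Q_k}(R\,|\,\G_t)\to m_t$ in $P$-probability.
\end{itemize}
\end{lemma}

\begin{proof}[\textbf{Proof of Theorems \ref{t1} and \ref{t5}}]
Tightness is part of Lemma \ref{l1}. From now on we use only (\ref{inv}). Since the densities $Z^{h,\nu}$ are $\G_1$-measurable, the conditional law of $(T,D)$ given $\G_1$ is the same under all our measures. For $h\ne0$ and $s>0$, the variable $h\tp X_s$ is a nondegenerate Gaussian. Hence
\begin{align}\label{nonzero}
h\tp X_s\ne0\quad\text{for almost all }(s,\omega).
\end{align}

{\it Step 1: conditional means.} By (\ref{inv}), $T$ and each $T-h\tp D$ are conditionally integrable given $\G_1$. So $\bar T=\E(T|\G_1)$ and $\bar D=\E(D|\G_1)$ are well defined. By (\ref{inv}) and Jensen's inequality, $R^h=\bar T-h\tp\bar D$ is $h$-invariant, and its mean is the mean of $G$. Let $m^h$ and $H^h$ be the processes given by Lemma \ref{l2}.

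We have $R^h+R^{-h}=2R^0$. The measures $Q_k$ in Lemma \ref{l3} do not depend on $h$, so part (2) of that lemma gives $m_t^h+m_t^{-h}=2m_t^0$. By continuity this holds for all $t$ simultaneously, that is,
\[
\int_0^t(H_s^h+H_s^{-h}-2H_s^0)\dd W_s=\kappa\int_0^t(H_s^h-H_s^{-h})\,h\tp X_s\dd s.
\]
Under $P$ the left side is a continuous local martingale and the right side has finite variation, so both vanish. By (\ref{nonzero}), $H^h=H^{-h}=H^0=:w$. Evaluating $R^0-R^h=m_1^0-m_1^h$ for $h$ in a basis of $\R^d$ gives
\begin{align}\label{dbar}
\bar D=\Delta_1,\quad\text{where }\Delta_t=\kappa\int_0^tw_sX_s\dd s.
\end{align}

The process $m^0$ is a square integrable $Q_k$-martingale, so $\E_{Q_k}\|w\|^2\le{\rm Var}(G)$. Also
$|\bar D-\Delta_t|^2\le\kappa^2\|w\|^2\int_t^1|X_s|^2\dd s$.
Lemma \ref{l3}(1) therefore shows, for each fixed $t$, that
\begin{align}\label{freeze}
Q_k(|\bar D-\Delta_t|>\varepsilon)\to0\quad\text{for all }\varepsilon>0.
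\end{align}

{\it Step 2: conditional characteristic functions.} Now let $D$ be $\G_1$-measurable, so that $D=\bar D$. Fix $\lambda\in\R$ and put $\chi=\E(e^{\ii\lambda T}|\G_1)$. By (\ref{inv}), $\chi e^{-\ii\lambda h\tp D}$ is $h$-invariant with mean $\widehat G(\lambda)$. Let $\mu^h$ and $K^h$ be its martingale and integrand from Lemma \ref{l2}. Lemma \ref{l3}(2), (\ref{freeze}) and $|\chi|\le1$ give
\[
\mu_t^h=\lim_{k\to\infty}\E_{Q_k}\big(\chi e^{-\ii\lambda h\tp D}\,|\,\G_t\big)=e^{-\ii\lambda h\tp\Delta_t}\mu_t^0.
\]
Both sides are continuous in $t$. Taking differentials,
\[
K_t^h(\mathrm dW_t-\kappa h\tp X_t\dd t)=e^{-\ii\lambda h\tp\Delta_t}\big(K_t^0\dd W_t-\ii\lambda w_t\mu_t^0\,\kappa h\tp X_t\dd t\big).
\]
The martingale parts give $K_t^h=e^{-\ii\lambda h\tp\Delta_t}K_t^0$. For $h\ne0$, the drifts and (\ref{nonzero}) then give $K_t^0=\ii\lambda w_t\mu_t^0$. Hence $\mathrm d\mu_t^0=\ii\lambda w_t\mu_t^0\dd W_t$ with $\mu_0^0=\widehat G(\lambda)$. Solving this linear equation,
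\begin{align}\label{cf}
\E(e^{\ii\lambda T}|\G_1)=\widehat G(\lambda)\exp\Big(\ii\lambda\int_0^1w_t\dd W_t+\frac{\lambda^2}2\|w\|^2\Big).
\end{align}

{\it Step 3: the convolution.} With a regular conditional law, (\ref{cf}) holds a.s. for all rational $\lambda$, and hence for all $\lambda$. So $\widehat G(\lambda)e^{\lambda^2\|w\|^2/2}$ is a.s. a characteristic function. This forces $\|w\|^2\le{\rm Var}(G)$. Let $a$ be the essential supremum of $\|w\|^2$. By L\'evy's continuity theorem, $\widehat G(\lambda)e^{\lambda^2a/2}$ is the characteristic function of a law $M$. Now (\ref{c1}) follows with (\ref{dbar}). Substituting $\widehat G(\lambda)=\widehat M(\lambda)e^{-\lambda^2a/2}$ in (\ref{cf}) gives (\ref{c2}).

{\it Step 4: a single coefficient.} Let $d\ge2$ and let $D_n$ be as in the last part of Theorem \ref{t5}. We use only Step 1. The second coordinate of $\bar D$ is zero. Since $\Delta_t$ is $\G_t$-measurable and $Q_k=P$ on $\G_t$, (\ref{freeze}) shows that the second coordinate of $\Delta_t$ is zero for every $t$. By (\ref{nonzero}), $w=0$, and so $\bar D=0$. The first coordinate of $D$ is nonnegative, hence zero. This holds for every limit point, so $n\hat s_n\to_p\infty$.
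\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t2}}]
(1). It suffices to show that (\ref{inv}), with $G$ of finite variance, is impossible when $D=\|X\|/c$. Put $I_t=\int_0^tX_s^2\dd s$. By Lemma \ref{l3}(1) and (\ref{freeze}), both $\sqrt{I_1}-\sqrt{I_t}$ and $\sqrt{I_1}-c\Delta_t$ tend to zero in $Q_k$-probability. Their difference is $\G_t$-measurable, so $c\Delta_t=\sqrt{I_t}$ a.s. for all $t$. Differentiating gives $2c\kappa w_t=X_t/\sqrt{I_t}$. Therefore
\[
4c^2\kappa^2\int_t^1w_s^2\dd s=\log(I_1/I_t)\to\infty\quad\text{as }t\downarrow0,
\]
which contradicts $\|w\|<\infty$.

(2). By (\ref{inv}), $\E[Z^{h,0}e^{\lambda(T-hD)}]=e^{\lambda^2/2}$ for all real $h$ and $\lambda$. With $\lambda=-bh$ this reads
\[
\E\exp\Big\{h\Big(\kappa\int_0^1X_t\dd W_t-bT\Big)+h^2\Big(bD-\frac{b^2}2-\frac{\kappa^2\|X\|^2}2\Big)\Big\}=1.
\]
Let $h\to\infty$. By Fatou's lemma the coefficient of $h^2$ is a.s. nonpositive. Taking the supremum over rational $b$ gives $D\le\kappa\|X\|$.

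Now take the smallest choice of $\zeta$. Consider all laws of $(\bW,T,D)$ with $\bW$ a standard Brownian motion and $D\ge0$ which satisfy (\ref{inv}) for $G=\mathscr N(0,1)$. By the bound just proved, this set is tight and $D$ is uniformly integrable over it. The set is weakly closed, since the law of $\bW$ is fixed and each $Z^{h,\nu}$ is an $L^1$ limit of bounded continuous functions of $\bW$. So $\E D$ attains its maximum on this set. A maximum equal to $\kappa\E\|X\|$ would give $D=\kappa\|X\|$ a.s., which was excluded in part (1).
\end{proof}

\subsection{The efficiency bound and its attainment}

\begin{proof}[\textbf{Proof of Theorem \ref{t3}}]
(1). By induction, the interval (\ref{budget}) is nonempty and $0\le r_i\le(n-i)n^{-1/2}$. Hence $\sum_iw_{n,i}^2=1$ and $|w_{n,i}|\le n^{-1/4}$. Under any $Q\in\mathcal M_n(\rho)$, $S_n(\rho)$ is thus a sum of martingale differences which are bounded by $n^{-1/4}$ and whose conditional variances add up to one. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) applies along every sequence of choices of $\rho$ and $Q$. This proves the uniform statement.

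(2). Approximate $|w|$ in $L^2(\mathrm dt\times P)$ by nonnegative processes $a^j$ of the form (\ref{simple}). For fixed $j$, replacing $\bW$ by $\bW_n$ as in Proposition A.1 gives targets which converge in law to $a^j$, jointly with $\bW_n$. Letting $j=j_n\to\infty$ slowly gives the required targets.

Take any such targets and fix $t<1$. For $i\le n-\sqrt n$ we have $q_i=\min\{a_{n,i}^2/n,n^{-1/2},r_{i-1}\}$. Truncating the targets at $n^{1/4}$ changes them by $o_p(1)$ in $L^2[0,t]$, because they converge in law in that space. Note that $(b-b')^2\le b^2-b'^2$ for $0\le b'\le b$. So the further change caused by the constraint $q_i\le r_{i-1}$ has squared norm at most
\[
\Big(\int_0^ta_{n,[ns]+1}^2\dd s-1\Big)^++n^{-1/2}\to_p0.
\]
Thus the step function with values $\sqrt n|w_{n,i}|$ also converges to $|w|$ in $L^2[0,t]$. Put $D_n^0=\kappa n^{-1}\sum_iw_{n,i}y_{i-1}$. The terms with $i>nt+1$ contribute at most $\kappa(\int_t^1X_n^2(s)\dd s)^{1/2}$, by the Cauchy--Schwarz inequality. Letting $t\uparrow1$, we obtain
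\[
(\bW_n,D_n^0)\to_d\Big(\bW,\ \kappa\int_0^1|w_tX_t|\dd t\Big).
\]

Fix $h$ and let $s_i=hy_{i-1}/n$. Under $P_n$ we have $\max_i|s_i|\to_p0$ and $\sum_i|w_{n,i}s_i|=O_p(1)$. Consider
\[
S_n(\rho_n+h/n)-S_n(\rho_n)=\sum_{i=1}^nw_{n,i}\big(\sign(\epsilon_i-s_i)-\sign(\epsilon_i)\big).
\]
By the continuity of $f$ at $0$, its compensator is $-hD_n^0+o_p(1)$. Its martingale part has predictable variation at most $4\max_i\int_{-|s_i|}^{|s_i|}f(u)\dd u\to_p0$. By Lenglart's inequality,
\begin{align}\label{lin}
S_n(\rho_n+h/n)=S_n(\rho_n)-hD_n^0+o_p(1).
\end{align}
Monotonicity makes (\ref{lin}) uniform on bounded sets of $h$. Since $S_n(\rho_n)$ is tight and the limit of $D_n^0$ is positive,
\[
n(\tilde\rho(c)-\rho_n)=\frac{S_n(\rho_n)-c}{D_n^0}+o_p(1),\quad c=-1,0,1.
\]
Hence $1/(n\tilde s_n)=D_n^0+o_p(1)$, and the $t$-ratio at $\rho_n+h/n$ equals $S_n(\rho_n+h/n)+o_p(1)$. By contiguity the latter also holds along every sequence in $\mathcal S(h)$. Part (1) now gives regularity.
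\end{proof}

The last lemma is also proved in the Appendix.

\begin{lemma}\label{l4}
Equation (\ref{pde}) has a classical solution with $\underline U\le U\le\overline U$.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem \ref{t4}}]
(1). By Theorem \ref{t1}, we must maximize $\E\int_0^1w_tX_t\dd t$ over predictable $w$ with $\|w\|\le1$. This is a consumption problem with square root utility, and we use the homogeneity of its value as in Merton (1971). Let $U$ be any solution from Lemma \ref{l4}. Then
\begin{align}\label{growth}
0<U(t,z)\le C\sqrt{1-t}\,(1+|z|).
\end{align}
Put
\[
r_t=1-\int_0^tw_s^2\dd s,\qquad Y_t=\sqrt{r_t}\,U(t,X_t)+\int_0^tw_sX_s\dd s.
\]
The function $\sqrt r$ is absolutely continuous, since $r$ is monotone and absolutely continuous. Also $w=0$ a.e. on $\{r=0\}$. By It\^o's formula and (\ref{pde}), the drift of $Y$ vanishes on $\{r=0\}$. On $\{r>0\}$ it equals
\[
-\frac{w^2U}{2\sqrt r}-\frac{\sqrt rX^2}{2U}+wX=-\frac U{2\sqrt r}\Big(w-\frac{\sqrt rX}U\Big)^2.
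\]
By (\ref{growth}), $|Y_t|\le C(1+\sup_s|X_s|)$ and $U(t,X_t)\to0$ as $t\uparrow1$. Localizing and letting $t\uparrow1$, we get
\[
\E\int_0^1w_tX_t\dd t=U(0,x)-\E\int_0^1\frac{U(t,X_t)}{2\sqrt{r_t}}\Big(w_t-\frac{\sqrt{r_t}X_t}{U(t,X_t)}\Big)^2\mathbb I_{\{r_t>0\}}\dd t.
\]
This proves the bound. Equality holds exactly when $w=\sqrt rX/U$. In that case $r'=-rX^2/U^2$, so the condition is equivalent to $w=w^*$. Since $X_1\ne0$ a.s., (\ref{growth}) gives $\int_0^1X_t^2/U^2(t,X_t)\dd t=\infty$. Hence $\|w^*\|=1$, and both noise terms in (\ref{c2}) vanish.

The same argument started at $(t,z)$ shows that $U(t,z)$ is the maximum of $\E_{t,z}\int_t^1w_sX_s\dd s$ subject to $\int_t^1w_s^2\dd s\le1$. This proves that $U$ is unique.

(2). The function $U$ is positive and continuous on $[0,1)\times\R$. By continuous mapping, the stated targets converge in law to $|w^*|$ uniformly on $[0,t]$ for each $t<1$, jointly with $\bW_n$. Since $w_t^*X_t>0$ a.e., Theorem \ref{t3}(2) applies.

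(3). The strict inequality follows from part (2) and Theorem \ref{t2}(2). For the limits, let $\widetilde X$ be a process for which $\widetilde X/\|\widetilde X\|$ is predictable. Using this ratio as $w$ gives
\[
U(0,x)\ge\E\|\widetilde X\|-\E\|X-\widetilde X\|.
\]
So it suffices to find $\widetilde X$ with $\E\|X-\widetilde X\|=o(\E\|\widetilde X\|)$.

As $|x|\to\infty$, take $\widetilde X_t=xe^{\gamma t}$. Then $X-\widetilde X$ does not depend on $x$.

For $x=0$ and $\gamma\to\infty$, take $\widetilde X_t=e^{\gamma(t-1/2)}X_{1/2}\mathbb I_{\{t>1/2\}}$. Then
\[
\E\|X-\widetilde X\|^2\le\frac{e^\gamma}{2\gamma^2},\qquad \E\|\widetilde X\|=\sqrt{\frac2\pi}\,\frac{e^\gamma-1}{2\gamma}.
\]

For $x=0$ and $\gamma\to-\infty$ we argue directly. Since $\E X_t^2\le1/(2|\gamma|)$, we have $\E\|X\|\le(2|\gamma|)^{-1/2}$, and It\^o's formula gives
\[
2|\gamma|\,\|X\|^2=1-X_1^2+2\int_0^1X_t\dd B_t\to_p1.
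\]
Take $w_t=\sqrt{2|\gamma|}X_t$ until $r_t$ reaches zero, and $w_t=0$ afterwards. Then $\sqrt{2|\gamma|}\,U(0,0)\ge\E\min\{2|\gamma|\|X\|^2,1\}\to1$.
\end{proof}

\section*{Technical appendix and proofs}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Call a process {\it simple} if it has the form
\begin{align}\label{simple}
\nu_t=\sum_{j=0}^{J-1}g_j(\bW_{t_0},\dots,\bW_{t_j})\,\mathbb I_{(t_j,t_{j+1}]}(t),
\end{align}
where $0=t_0<\dots<t_J=1$ and the $g_j$ are bounded and continuous. Simple processes are dense among the predictable processes in $L^2(\mathrm dt\times P)$.
\vskip5pt

\noindent\textbf{Proposition A.1.} {\it For each $h$ and each simple drift $\nu$, there are laws $Q_n\in\mathcal M_n(\theta_n+h/n)$ such that $(\bW_n,\mathrm dQ_n/\mathrm dP_n)\to_d(\bW,Z^{h,\nu})$ under $P_n$. The sequences $Q_n$ and $P_n$ are mutually contiguous.}

\begin{proof}
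For $[nt_j]<i\le[nt_{j+1}]$ put $\nu_{n,i}=g_j(\bW_n(t_0),\dots,\bW_n(t_j))$. Let $s_i=h\tp y_{i-1}/n$, so that the residual at $\theta_n+h/n$ is $u_i-s_i$. Let $\bar\xi_i$ be $\xi_i\mathbb I_{\{|\xi_i|\le n^{1/4}\}}$ minus its mean. Then $\E|\bar\xi_1-\xi_1|^2\to0$. Define
\[
p(s)=\E\psi(u_1-s),\qquad b_n(s)=\E[\psi(u_1-s)\bar\xi_1].
\]
By (iv), $p(s)=-\kappa s+o(s)$, and $b_n(s)\to(1,0,\dots,0)$ uniformly in $|s|\le|h|n^{-3/8}$.

We define $Q_n$ by its transitions. As long as $\max_{j<i}|y_j|\le n^{5/8}$, the $i$th transition has density $1+\ell_i$ with respect to that of $P_n$, where
\[
\ell_i=n^{-1/2}\alpha_i\tp\bar\xi_i,\qquad \alpha_i=(\alpha_{i0},\nu_{n,i}),
\]
and $\alpha_{i0}$ solves
\begin{align}\label{solve}
p(s_i)+n^{-1/2}\alpha_i\tp b_n(s_i)=0.
\end{align}
Once some $|y_j|$ exceeds $n^{5/8}$, we use the transitions of (\ref{reg}) with $\theta_n$ replaced by $\theta_n+h/n$. If $z_i$ is the first coordinate of $y_i$, this replacement is also made in the first row of $A_n$.

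For large $n$, equation (\ref{solve}) has a unique solution, and
\[
\big|\alpha_{i0}-\kappa h\tp y_{i-1}/\sqrt n\big|\le\varepsilon_n\big(1+|y_{i-1}|/\sqrt n\big)
\]
for some constants $\varepsilon_n\to0$. Hence $|\alpha_i|=O(n^{1/8})$ and $|\ell_i|=O(n^{-1/8})$ uniformly, so $1+\ell_i$ is a density. The conditional mean of $\psi(u_i-s_i)$ is zero by (\ref{solve}), and its conditional variance is $1+o(1)$. Thus $Q_n\in\mathcal M_n(\theta_n+h/n)$ for large $n$. For the finitely many other $n$, take any member of this model.

With $P_n$-probability tending to one we have $\max_j|y_j|\le n^{5/8}$, and then
\[
\log\frac{\mathrm dQ_n}{\mathrm dP_n}=\sum_{i=1}^n\ell_i-\frac{1+o(1)}2\sum_{i=1}^n\ell_i^2.
\]
Let $\ell_i'=\kappa s_i\psi(u_i)+n^{-1/2}\nu_{n,i}\tp\zeta_i$. Up to the exit time, the $\ell_i-\ell_i'$ are martingale differences whose conditional variances add up to $o_p(1)$. By Lenglart's inequality, we may replace $\ell_i$ by $\ell_i'$ in both sums. Jointly with $\bW_n$,
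\[
\sum_{i=1}^n\ell_i'\to_d\kappa\int_0^1h\tp X_t\dd W_t+\int_0^1\nu_t\tp\dd V_t,\qquad
\sum_{i=1}^n\ell_i'^2\to_d\kappa^2\|h\tp X\|^2+\|\nu\|^2.
\]
In the first limit, the first term is the convergence of stochastic integrals against a Donsker random walk (Kurtz and Protter, 1991, Theorem 2.2), and the second follows by continuous mapping. The second limit holds because $n^{-1}\sum_{i\le nt}\xi_i\xi_i\tp\to_ptI_{1+m}$ uniformly in $t$ and the limiting integrands are piecewise continuous. Finally, $Z^{h,\nu}>0$ and $\E Z^{h,\nu}=1$. Le Cam's first lemma (van der Vaart, 1998, Lemma 6.4) gives mutual contiguity.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l1}}]
By regularity, $T_n-h\tp D_n$ is tight under the laws $Q_n$ of Proposition A.1, and hence under $P_n$. Taking $h=0$ and $h$ in a basis shows that $(T_n,D_n)$ is tight.

Consider a subsequence which defines a limit point, and let $\nu$ be simple. Since $Z^{h,\nu}$ is a function of $\bW$, we have
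\[
(\bW_n,T_n,D_n,\mathrm dQ_n/\mathrm dP_n)\to_d(\bW,T,D,Z^{h,\nu})
\]
along this subsequence. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) and regularity give $\E[Z^{h,\nu}\phi(T-h\tp D)]=\int\phi\dd G$ for all bounded continuous $\phi$.

For a general drift, choose simple $\nu^j\to\nu$ in $L^2(\mathrm dt\times P)$. Then $Z^{h,\nu^j}\to_pZ^{h,\nu}$. All these densities have mean one, so the convergence holds in $L^1$ and the identity passes to the limit.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l2}}]
Let $m_t=\E^{h,0}(R|\G_t)$. Fix a drift $\nu$, a time $t$ and an event $F\in\G_t$, and put $\nu'=\nu\,\mathbb I_F\mathbb I_{(t,1]}$. Then $Q^{h,\nu'}=Q^{h,0}$ on $\G_t$. By Bayes' formula,
\[
\E^{h,\nu'}(R|\G_t)=\mathbb I_F\,\E^{h,\nu}(R|\G_t)+\mathbb I_{F^c}\,m_t.
\]
Since $\E^{h,\nu'}R=\E^{h,0}R$, we get $\E^{h,0}[\mathbb I_F(\E^{h,\nu}(R|\G_t)-m_t)]=0$. As $F$ is arbitrary, $\E^{h,\nu}(R|\G_t)=m_t$. Thus $m$ is a martingale under every $Q^{h,\nu}$.

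The $Q^{h,0}$-Brownian motion $(W^h,V)$ generates $(\G_t)$, because $X$ solves a linear equation driven by it. By martingale representation, $\mathrm dm_t=H_t\dd W_t^h+N_t\tp\dd V_t$. For constant $\nu$, the process $\int_0^tN_s\tp\nu\dd s$ is then a continuous $Q^{h,\nu}$-local martingale of finite variation, so it vanishes. Hence $N=0$.
\end{proof}

\noindent\textbf{Proposition A.2.} {\it Let $\nu^k$ be as in Lemma \ref{l3}, and put $J=\int_t^1|X_s|^2\dd s$ and $\Omega={\rm Var}(\epsilon_1)$. For each $h$ and $c>0$, and all large $k$,}
\[
\E^{h,\nu^k}(e^{cJ}|\G_t)\le\exp\Big(\frac{2c}k\big(|X_t|^2+{\rm tr}\,\Omega\big)\Big).
\]

\begin{proof}
Under $Q^{h,\nu^k}$ and for $s>t$,
\[
\mathrm dX_s=(\Gamma+\kappa\delta h\tp-kI_d)X_s\dd s+\mathrm d\widetilde B_s,
\]
where $\widetilde B$ is a Brownian motion with covariance $\Omega$. Let $N=\int_t^1X_s\tp\dd\widetilde B_s$. Its quadratic variation satisfies $\langle N\rangle\le J\,{\rm tr}\,\Omega$. For large $k$, It\^o's formula for $|X_1|^2\ge0$ gives $kJ\le|X_t|^2+{\rm tr}\,\Omega+2N$. If also $k^2\ge8c\,{\rm tr}\,\Omega$, then
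\[
cJ=2cJ-cJ\le\frac{2c}k\big(|X_t|^2+{\rm tr}\,\Omega\big)+\frac{4c}kN-\frac12\Big(\frac{4c}k\Big)^2\langle N\rangle.
\]
The exponential of the last two terms has conditional mean at most one.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l3}}]
(1). By Proposition A.2 with $h=0$ and $c=1$,
\[
Q_k(J>\varepsilon|\G_t)\le\varepsilon^{-1}\big(\E_{Q_k}(e^J|\G_t)-1\big)\to0\quad\text{a.s.}
\]
Since $Q_k=P$ on $\G_t$, dominated convergence gives the claim.

(2). Write $\E_k'=\E^{h,\nu^k}(\cdot|\G_t)$. Given $\G_t$, the density of $Q_k$ with respect to $Q^{h,\nu^k}$ is
\[
L=\exp\big(-N-\tfrac12\langle N\rangle\big),\qquad N=\kappa\int_t^1h\tp X_s\dd W_s^h.
\]
We have $\E_k'L=1$, $\langle N\rangle\le\kappa^2|h|^2J$ and $L^2=(e^{-4N-8\langle N\rangle})^{1/2}(e^{6\langle N\rangle})^{1/2}$. The Cauchy--Schwarz inequality and Proposition A.2 show that $\E_k'L^2$ is finite for large $k$ and that $\E_k'(L-1)^2\to0$ a.s.

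By $h$-invariance, the variables $\E_k'|R|^2$ are bounded in $L^1(Q^{h,0})$, and hence in $P$-probability. In particular $\E_{Q_k}(|R|\,|\,\G_t)=\E_k'(|R|L)<\infty$ for large $k$. Lemma \ref{l2} gives $\E_k'R=m_t$, so
\[
\big|\E_{Q_k}(R|\G_t)-m_t\big|^2=\big|\E_k'[R(L-1)]\big|^2\le\E_k'|R|^2\ \E_k'(L-1)^2\to_p0.\qedhere
\]
\end{proof}

For Lemma \ref{l4} we use the method of upper and lower solutions, with time reversed. Write $\mathcal A=\partial_t+\gamma z\partial_z+\frac12\partial_z^2$.
\vskip5pt

\noindent\textbf{Theorem A.1} (Pao, 1992, Chapter 2). {\it Let $u_1\le u_2$ be $C^{1,2}$ functions on a compact rectangle, with $u_2$ smooth. Let $F(z,u)$ be smooth for $\min u_1\le u\le\max u_2$. Suppose that
\[
\mathcal Au_1+F(z,u_1)\ge0\ge\mathcal Au_2+F(z,u_2).
\]
Then $\mathcal Au+F(z,u)=0$ has a classical solution in the interior of the rectangle with $u_1\le u\le u_2$.}

\begin{proof}[\textbf{Proof of Lemma \ref{l4}}]
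The functions $\underline U$ and $\overline U$ are positive on $(-\infty,1)\times\R$, and $\underline U\le\overline U$ by the Cauchy--Schwarz inequality. The function $\overline U$ is smooth. The function $\underline U$ is $C^{1,2}$, because $\partial_z^2\E_{t,z}|X_s|=O((s-t)^{-1/2})$ is integrable in $s$. The backward equations $\mathcal A(\sqrt{1-t}\,\underline U)=-|z|$ and $\mathcal A(\overline U^2)=-z^2$ give
\[
\mathcal A\underline U+\frac{z^2}{2\underline U}=\frac1{2\underline U}\Big(\frac{\underline U}{\sqrt{1-t}}-|z|\Big)^2\ge0,\qquad
\mathcal A\overline U+\frac{z^2}{2\overline U}=-\frac{(\partial_z\overline U)^2}{2\overline U}\le0.
\]
Theorem A.1 yields a solution $U_j$ between $\underline U$ and $\overline U$ on $(-j,1-1/j)\times(-j,j)$. On compact sets, $U_j$ and $z^2/U_j$ are bounded uniformly in $j$. The interior parabolic $L^p$ and Schauder estimates then bound $U_j$, $\partial_tU_j$, $\partial_zU_j$ and $\partial_z^2U_j$ locally in a H\"older norm. A diagonal subsequence converges locally in $C^{1,2}$ to the required solution.
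\end{proof}

\end{document}
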